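# The ordering cones that admit generic strong duality in piecewise convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Boţ, Grad and Wanka for the Fenchel-Lagrange vector dual with general scalarization concerns properly efficient solutions of convex problems. We study efficient solutions of problems with finitely many convex pieces, for a nonzero closed convex pointed cone $K\subseteq\mathbb R^k$ and a sufficiently rich family of scalarization functions on $\mathbb R^k$. Call a problem regular if each piece satisfies a Slater-type condition and has a closed upper image with a minimal point. Strong duality holds on an open dense subset of the efficient values of every regular problem if and only if the dual cone of each face of $K$, taken in the span of that face, has at most countably many extreme rays. For every other cone there is a regular convex problem for which it holds only on a meagre set. Whatever the cone, the exceptional values of a regular problem have $(k-1)$-dimensional measure zero. For convex problems and semialgebraic cones, strong duality holds at Lebesgue almost every efficient solution without any regularity.

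**Keywords.** Multiobjective duality; efficient solutions; Fenchel-Lagrange duality; general scalarization; Baire category

**AMS subject classification (2020).** 49N15, 52A20, 90C25, 90C29

## 1 Introduction

Efficiency is the basic solution concept of multiobjective optimization, yet most duality statements are proved for properly or weakly efficient solutions (see the books [6, 15]). The reason is that an efficient point of a convex set need not be supported by a strictly positive functional.

Boţ, Grad and Wanka [5] construct a vector dual to a convex problem from a family $\mathcal S$ of convex strongly increasing scalarization functions. Their main result [5, Theorem 4] assumes a constraint qualification. It shows that the value of every $\mathcal S$-properly efficient solution, that is, of every minimizer of one of the scalarized problems, is also the value of an efficient dual solution. The approach was carried over to more general spaces and regularity conditions in [4, 6], with proper efficiency still among the hypotheses. For more recent Fenchel-Lagrange duals, aimed at weak solutions, see [10].

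For efficient values, the best published information known to us is density. It follows from the theorem of Arrow, Barankin and Blackwell [1] and its extensions to general cones (cf. [3, 13], and [9] for a recent account). A dense set can still be negligible. All efficient points can be reached by lexicographic certificates (cf. Martínez-Legaz [18] and Che, Kim, Kojima and Ryan [8]), but these use several successive scalarizations. Genericity results such as [19] vary the data, while here the problem is fixed.

We allow the problem to consist of finitely many convex pieces. For one piece our dual is that of [5]. The ordering cone $K\subseteq\mathbb R^k$ is nonzero, closed, convex and pointed, and $\mathcal S$ is complete in the sense of Definition 3, as the strongly increasing linear functions are for one piece. A problem is regular if each piece satisfies a Slater-type condition and has a closed upper image with a minimal point. We prove the following.

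- For scalarization functions on $\mathbb R^k$, strong duality holds on an open dense set of efficient values of all regular problems exactly when $K$ is of countable type (Definition 2). For any other cone it can fail on a residual set.
- For every $K$, the exceptional efficient values of a regular problem have $(k-1)$-dimensional Hausdorff measure zero. This is deduced from a theorem of Larman [17].
- For one piece and semialgebraic $K$, both proper efficiency and the constraint qualification can be deleted from [5, Theorem 4] outside a Lebesgue null set of solutions. The upper image need not be closed.

Exceptional sets cannot be avoided. For a convex problem and scalarization functions on $\mathbb R^k$, the dual reaches only values supported by a strictly positive functional. The work lies in finding out when this property is automatic outside a small set.

Section 2 contains the geometric results. In Section 3 we give weak, strong and converse duality statements and the characterization of the cones. Section 4 treats particular scalarizations, cones and problems, and Section 5 concludes.

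## 2 Preliminaries and proper minimality in convex sets

### 2.1 Preliminaries

All spaces are finite dimensional and Euclidean, with closed unit ball $\mathbb B$. We write $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$, $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{lin}$ for the interior, relative interior, closure, convex hull, affine hull and linear span. The $d$-dimensional Hausdorff measure is $\mathcal H^d$. For $f:X\to\mathbb R$ put
$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\},\qquad \partial f(x)=\{p: f(x)+f_X^*(p)=p^Tx\}.$$

An *ordering cone* is a closed convex cone $K$ with $K\cap(-K)=\{0\}$. Its dual cone is $K^*$, and
$$K^{*o}=\{\lambda:\lambda^T\kappa>0\ \ \forall\kappa\in K\setminus\{0\}\}=\operatorname{int}K^*\ne\emptyset .$$
A real function $s$ is *$K$-strongly increasing* if $s(y)>s(w)$ whenever $y-w\in K\setminus\{0\}$. For a convex cone $C$, a map $g$ on a convex set is *$C$-convex* if $tg(x)+(1-t)g(x')-g(tx+(1-t)x')\in C$ for all $x,x'$ and all $t\in[0,1]$.

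**Definition 1.** The set of *minimal points* of a set $M$ is
$$\operatorname{Min}(M,K)=\{y\in M:M\cap(y-K)=\{y\}\}.$$
A *$K$-upper set* is a nonempty closed convex set $M$ with $M+K=M$. For such a set and $y\in M$, the cone of (inner) *normals* is
$$N_M(y)=\{\lambda:\lambda^T(w-y)\ge0\ \ \forall w\in M\}.$$
We write $M[\Gamma]=\{y\in M:N_M(y)\cap\Gamma\neq\emptyset\}$. The points of $\operatorname{PMin}(M,K)=M[K^{*o}]$ are called *properly minimal*.

Properly minimal points are minimal, and $M[\Gamma]$ is closed when $\Gamma$ is compact. One has $y\in\operatorname{ri}M$ if and only if $N_M(y)$ is a linear subspace. Moreover $N_M(y)\subseteq K^*$, which gives
$$N_M(y+\kappa)=N_M(y)\cap\kappa^\perp\qquad\forall y\in M\ \ \forall\kappa\in K. \tag{1}$$
If $K\ne\{0\}$, every minimal point is a boundary point and hence has a nonzero normal.

The next lemma collects standard facts. Part (a) is known as strict minimality (cf. [9]).

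**Lemma 1.** *Let $M$ be a $K$-upper set and $\bar y\in\operatorname{Min}(M,K)$.*

(a) *The diameter of the closed convex set $S_\delta=M\cap(\bar y+\delta\mathbb B-K)$ tends to $0$ as $\delta\downarrow0$. For small $\delta$ one has $S_\delta\subseteq(S_\delta\cap\operatorname{Min}(M,K))+K$.*

(b) *If $\bar y\notin\operatorname{PMin}(M,K)$, some $\kappa\in K\setminus\{0\}$ is orthogonal to $N_M(\bar y)$.*

(c) *For each $z\notin M$ there is $\lambda\in K^{*o}$ with $\lambda^Tz<\inf_{y\in M}\lambda^Ty$.*

(d) *$\operatorname{Min}(M,K)$ is a $G_\delta$ set, hence a Baire space. $\operatorname{PMin}(M,K)$ is a countable union of sets $M[\Gamma]$ with $\Gamma\subseteq K^{*o}$ compact.*

**Proof.** (a) Otherwise, by convexity, all $S_\delta$ meet one fixed sphere around $\bar y$. By compactness so does their intersection $M\cap(\bar y-K)=\{\bar y\}$, which is absurd. For small $\delta$ and $w\in S_\delta$, the set $M\cap(w-K)\subseteq S_\delta$ is compact. A minimizer of an element of $K^{*o}$ over this set is minimal in $M$.

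(b) Separating the cones $N_M(\bar y)$ and $K^{*o}$ gives $\kappa\ne0$ that is nonnegative on $K^*$ and nonpositive on $N_M(\bar y)\subseteq K^*$. Thus $\kappa\in K$ and $\kappa\perp N_M(\bar y)$.

(c) Separate $z$ strictly from $M$ by some $\mu$, which necessarily lies in $K^*$. This suffices if $K=\{0\}$. Otherwise take a compact convex base $\Theta$ of $K$ and separate $\bar y-\Theta$ strictly from $M$. This gives $\lambda_0\in K^{*o}$ bounded below on $M$. Take $\lambda=\mu+\varepsilon\lambda_0$ with $\varepsilon>0$ small.

(d) The nonminimal points of $M$ form the union of the closed sets $M+\{\kappa\in K:1/j\le\|\kappa\|\le j\}$, $j\in\mathbb N$. The open set $K^{*o}$ is a countable union of compact sets. □

### 2.2 Cones of countable type

**Definition 2.** An ordering cone $K$ is *of countable type* if, for every face $G$ of $K$, including $K$ itself, the cone $G^*\cap\operatorname{lin}G$ has at most countably many extreme rays.

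**Theorem 1.** *Let $K$ be of countable type, $M$ a $K$-upper set and $U$ a nonempty relatively open subset of $\operatorname{Min}(M,K)$. Then there is a compact $\Gamma\subseteq K^{*o}$ such that $M[\Gamma]$ contains a nonempty open subset of $U$. In particular, $\operatorname{PMin}(M,K)$ contains an open dense subset of $\operatorname{Min}(M,K)$.*

The proof rests on a comparison lemma. Let $Q$ be a polyhedral ordering cone, possibly $\{0\}$, and let $A$ be a $Q$-upper set. For $y\in A$ define
$$T_A(y)=\{q\in Q:y+q\notin\operatorname{ri}A\}.$$
By (1), $q\in T_A(y)$ if and only if $N_A(y)\cap q^\perp$ is not a subspace. Hence $T_A(y)$ is determined by $N_A(y)$. Moreover, the closed set $\{y\in A:q\in T_A(y)\}$ depends on $q$ only through the face $Q^*\cap q^\perp$, so there are finitely many such sets. Consequently $T_A$ takes finitely many values and, for every $\bar y\in A$,
$$T_A(y)\subseteq T_A(\bar y)\quad\text{for all }y\in A\text{ near }\bar y. \tag{2}$$
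If $\psi$ is a continuous map from a nonempty space into $A$, then $T_A\circ\psi$ is constant on some nonempty open set. To see this, apply (2) at a point where its value is minimal under inclusion.

**Lemma 2.** *Let $Q$ be polyhedral, let $A\subseteq A'$ be $Q$-upper sets and let $\bar y\in\operatorname{Min}(A,Q)$. Assume that $N_A(\bar y)=N_{A'}(\bar y)$ and that $T_{A'}$ is constant on a neighbourhood of $\bar y$ in $\operatorname{Min}(A,Q)$. Then $A$ and $A'$ coincide near $\bar y$.*

**Proof.** The two normal cones have the same lineality space, so $\operatorname{aff}A=\operatorname{aff}A'$. Suppose that $A'\setminus A$ has points arbitrarily close to $\bar y$. Joining them to points of $\operatorname{ri}A$ close to $\bar y$, we find points $w\in(A\setminus\operatorname{ri}A)\cap\operatorname{ri}A'$ arbitrarily close to $\bar y$. By Lemma 1(a), $w=y+q$ with $q\in Q$ and $y\in\operatorname{Min}(A,Q)$ as close to $\bar y$ as we wish. By (2) and the hypotheses,
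$$q\in T_A(y)\subseteq T_A(\bar y)=T_{A'}(\bar y)=T_{A'}(y).$$
This contradicts $y+q\in\operatorname{ri}A'$. □

**Proposition 1.** *Theorem 1 holds when $K$ is polyhedral.*

**Proof.** Shrink $U$ so that $T_M$ is constant on it. Suppose that $\bar y\in U$ is not properly minimal, take $\kappa$ from Lemma 1(b) and put $M'=\operatorname{cl}(M+\mathbb R\kappa)$. For $y\in M$ one has $N_{M'}(y)=N_M(y)\cap\kappa^\perp$. Therefore $N_{M'}(\bar y)=N_M(\bar y)$ and
$$T_{M'}(y)=\{q\in K:q+\kappa\in T_M(y)\},$$
so $T_{M'}$ is constant on $U$. Lemma 2 yields $\bar y-t\kappa\in M$ for small $t>0$, contrary to minimality. Thus $U\subseteq\operatorname{PMin}(M,K)$. Lemma 1(d) and Baire's theorem finish the proof. □

In the general case we pass to sections of lower dimension, as in sequential scalarization [8], and then to dilated cones, as in [14]. The two steps are linked by a category argument of Kuratowski-Ulam type (cf. [16]), which Lemma 2 makes possible.

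**Proof of Theorem 1.** We use induction on the dimension $k$ of the space. The case $K=\{0\}$ is trivial, with $\Gamma=\{0\}$, and it covers $k=0$. Let $K\neq\{0\}$ and write $E=\operatorname{Min}(M,K)$.

*Step 1: a projection.* We have $K^*=(K^*\cap\operatorname{lin}K)+K^\perp$. Each face of the closed pointed cone $K^*\cap\operatorname{lin}K$ is the smallest face containing some finite set of extreme rays. Hence $K^*$ has countably many faces.

Every point of $E$ has a normal in $\operatorname{ri}\Phi$ for some face $\Phi\ne\{0\}$ of $K^*$. Each $\operatorname{ri}\Phi$ is a countable union of polytopes $\Gamma_0$, each of which lies in the interior, relative to $\operatorname{lin}\Phi$, of a polytope $\Gamma_1\subseteq\Phi$. By Baire's theorem we may shrink $U$ so that $U\subseteq M[\Gamma_0]$ for one triple $(\Phi,\Gamma_0,\Gamma_1)$.

Let $\pi$ be the orthogonal projection onto $H=\operatorname{lin}\Phi$, let $L=H^\perp$ and put
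$$Q=\{v\in H:\mu^Tv\ge0\ \ \forall\mu\in\Gamma_1\},\qquad A'=\operatorname{cl}(\pi(M)+Q).$$
Then $Q$ is a polyhedral ordering cone in $H$ and $\pi(K)\subseteq Q$. The elements of $\Gamma_0$ are positive on $Q\setminus\{0\}$, so
$$\pi(U)\subseteq\operatorname{Min}(A',Q). \tag{3}$$
Shrinking $U$ again, we make $T_{A'}\circ\pi$ constant on $U$.

*Step 2: the map $\pi:U\to\pi(U)$ is open.* Let $V\subseteq U$ be open and $\bar y\in V$. Choose $\delta$ so small that $S_\delta$ is compact, the inclusion in Lemma 1(a) holds and $E\cap S_\delta\subseteq V$. Then $A=\pi(S_\delta)+Q$ is a $Q$-upper set contained in $A'$, and $A=\pi(E\cap S_\delta)+Q$. Hence
$$\operatorname{Min}(A,Q)\subseteq\pi(V). \tag{4}$$
In particular, $T_{A'}$ is constant on $\operatorname{Min}(A,Q)$, a set that contains $\pi(\bar y)$ by (3). Since $S_\delta$ is a neighbourhood of $\bar y$ in $M$, the cones of normals to $A$ and $A'$ at $\pi(\bar y)$, computed in $H$, both equal $H\cap Q^*\cap N_M(\bar y)$. By Lemma 2, $A$ and $A'$ coincide near $\pi(\bar y)$. Every point of $\pi(U)$ near $\pi(\bar y)$ therefore belongs to $A$, is minimal in $A$ by (3), and lies in $\pi(V)$ by (4).

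*Step 3: the sections.* The cone $G=K\cap L$ is a face of $K$, hence of countable type, and $\dim L<k$. For $y\in U$ the section $M_y=M\cap(y+L)$ is a translate of a $G$-upper set in $L$. By (3),
$$w\in M_y,\quad w-v\in M,\quad \pi(v)\in Q\quad\Longrightarrow\quad v\in L. \tag{5}$$
It follows that $\operatorname{Min}(M_y,G)=E\cap(y+L)$.

Choose polyhedral ordering cones $K_1\supseteq K_2\supseteq\cdots$ with intersection $K$. They can be defined by the initial segments of a dense sequence in $K^*$ that starts with a basis. Intersecting with $\pi^{-1}(Q)$, we arrange that $\pi(K_j)\subseteq Q$. Put $E_j=\operatorname{Min}(M,K_j)\subseteq E$ and let $(V_i)$ be a countable base of $U$. We claim that the sets
$$Y_{ij}=\{y\in U:\ \emptyset\ne V_i\cap(y+L)\subseteq E_j\}$$
cover $U$.

Given $y\in U$, apply the induction hypothesis to $M_y$ and $U\cap(y+L)$. We get an index $i$ with $V_i\cap(y+L)\neq\emptyset$ and a compact set $\Gamma_2\subseteq L$ of functionals positive on $G\setminus\{0\}$, such that each point of $V_i\cap(y+L)$ minimizes some element of $\Gamma_2$ on $M_y$. The compact sets
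$$\{(a,v)\in\Gamma_2\times(K_j\cap L):\|v\|=1,\ a^Tv\le0\}$$
decrease to the empty set. So, for large $j$, all elements of $\Gamma_2$ are positive on $(K_j\cap L)\setminus\{0\}$. Together with (5) this gives $y\in Y_{ij}$.

*Step 4: conclusion.* By Baire's theorem some $Y_{ij}$ is dense in a nonempty open set $V\subseteq U$. The set $V'=V_i\cap\pi^{-1}(\pi(V))$ is nonempty, and it is open in $U$ by Step 2. Let $V''\subseteq V'$ be nonempty and open. Then $V\cap\pi^{-1}(\pi(V''))$ is nonempty and open too, so it contains some $y\in Y_{ij}$. The set $y+L$ meets $V''\subseteq V_i$, necessarily in points of $E_j$. Thus $E_j\cap V'$ is dense in $V'$.

Since $E_j\ne\emptyset$, no nonzero recession direction of $M$ lies in $-K_j$. Hence $M+K_j$ is closed [20, Corollary 9.1.2]. It is a $K_j$-upper set whose set of minimal points is $E_j$. Proposition 1 provides an open set $O\subseteq\mathbb R^k$ and a compact $\Gamma\subseteq K_j^{*o}\subseteq K^{*o}$ with
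$$\emptyset\ne O\cap V'\cap E_j\subseteq M[\Gamma].$$
As $M[\Gamma]$ is closed, it contains $O\cap V'$. □

### 2.3 The remaining cones

The condition in Definition 2 is also necessary. The following construction integrates over a family of noncrossing hyperplane sections. It is modelled on the real tree dual to a measured lamination.

**Theorem 2.** *If the ordering cone $K\subseteq\mathbb R^k$ is not of countable type, there is a nonempty compact convex set $X\subseteq\mathbb R^k$ such that $\operatorname{Min}(X,K)$ is compact and $\operatorname{PMin}(X+K,K)$ is meagre in it.*

**Proof.** Take a face $G$ that violates Definition 2. One has $K\cap\operatorname{lin}G=G$, and the elements of $K^{*o}$ are positive on $G\setminus\{0\}$. So it suffices to construct $X$ in $\operatorname{lin}G$, and we may assume that $G=K$ has an interior point $\kappa_0$.

The compact convex set $\Delta=\{\lambda\in K^*:\lambda^T\kappa_0=1\}$ has uncountably many extreme points. Among them choose a nonempty countable set $R$ without isolated points, and put $\Lambda=\operatorname{cl}R$. Then $\Lambda\cap K^{*o}=\emptyset$. Let $(\rho_j)$ list each element of $R$ infinitely often.

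We construct continuous maps $\eta_j:\Delta\to2^{-j}\mathbb B$ with the following properties, where $\varphi_0=0$ and $\varphi_j=\eta_1+\dots+\eta_j$.

(i) $\lambda^T\eta_j(\lambda)\le\lambda^T\eta_j(\lambda')$ for all $\lambda,\lambda'\in\Delta$, with equality only if $\eta_j(\lambda)=\eta_j(\lambda')$.

(ii) $\eta_j$ vanishes outside $\rho_j+\frac1j\mathbb B$, but does not vanish identically on $\Lambda$.

(iii) $\varphi_j$ is constant near each point of $R$, and $\varphi_j(\Delta)=\varphi_j(\Lambda)$.

Suppose that $\varphi_{j-1}$ satisfies (iii). Choose an open ball $B$ around $\rho_j$, of radius at most $1/j$, such that $\varphi_{j-1}$ has a constant value $c$ on $B\cap\Delta$. Being extreme, $\rho_j$ lies outside the compact set $\operatorname{conv}(\Delta\setminus B)$. By separation, and since $\lambda^T\kappa_0=1$ on $\Delta$, there is $a\in\mathbb R^k$ with
$$\rho_j^Ta>0,\qquad \lambda^Ta<0\quad\forall\lambda\in\Delta\setminus B.$$
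These conditions are open in $a$, so we may also require that $\rho\mapsto\rho^Ta$ be injective on the countable set $R$. Its image $R_a$ then has no isolated points and meets $(0,\infty)$. Hence $(\operatorname{cl}R_a\setminus R_a)\cap(0,\infty)$ is an uncountable Borel set, and it contains a Cantor set (see [16]). In particular, it contains the compact support $J$ of an atomless probability measure $\nu$. Define
$$\eta_j(\lambda)=\varepsilon\int_{(-\infty,\lambda^Ta)}(t\kappa_0-a)\,d\nu(t),$$
where $\varepsilon>0$ is so small that $\|\eta_j\|\le2^{-j}$. This map is continuous.

If $I$ is the interval between $\lambda^Ta$ and $\lambda'^Ta$, then
$$\lambda^T\big(\eta_j(\lambda')-\eta_j(\lambda)\big)=\varepsilon\int_I|t-\lambda^Ta|\,d\nu(t).$$
The right-hand side vanishes only if $\nu(I)=0$, which proves (i).

Every $t\in J$ equals $\lambda^Ta$ for some $\lambda\in\Lambda\cap B$. For $t=\max J$ such a point satisfies $\lambda^T\eta_j(\lambda)<0$, while $\eta_j=0$ outside $B$. This proves (ii).

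The first part of (iii) holds because $J\cap R_a=\emptyset$. For the second, note that replacing $\lambda^Ta$ by a nearest point of $J$ does not change the integral. So every value of $\eta_j$ is attained on $\Lambda\cap B$, and the value $0$ is attained there too, at the level $\min J$. Thus
$$\varphi_j(\Delta\cap B)\cup\{c\}\subseteq\varphi_j(\Lambda).$$
If $\lambda\in\Delta\setminus B$, then $\varphi_j(\lambda)=\varphi_{j-1}(\lambda)=\varphi_{j-1}(\lambda')$ for some $\lambda'\in\Lambda$. This value equals $\varphi_j(\lambda')$ if $\lambda'\notin B$, and $c$ otherwise. This proves (iii).

Now put $\varphi=\sum_j\eta_j$ and $X=\operatorname{conv}\varphi(\Delta)$. Uniform convergence and compactness give $\varphi(\Delta)=\varphi(\Lambda)$. By (i), $\varphi(\lambda)$ is the only minimizer of $\lambda\in\Delta$ on $X$, so it is minimal. Conversely, every minimal point of $X$ is minimal in $X+K$ and hence minimizes some $\lambda\in\Delta$. Therefore
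$$\operatorname{Min}(X,K)=\varphi(\Lambda).$$

By (ii), each set $\bigcup_{j\ge l}\{\lambda\in\Lambda:\eta_j(\lambda)\ne0\}$, $l\in\mathbb N$, is open and dense in $\Lambda$. Their intersection $\Lambda_0$ is dense by Baire's theorem. Let $\lambda_0\in\Lambda_0$ and suppose that $\varphi(\lambda_0)$ minimizes $\lambda\in\Delta$ on $X$. By (i), $\eta_j(\lambda)=\eta_j(\lambda_0)$ for all $j$. By (ii), $\|\lambda-\lambda_0\|\le2/j$ for infinitely many $j$. Hence $\lambda=\lambda_0\notin K^{*o}$.

So the dense subset $\varphi(\Lambda_0)$ of $\operatorname{Min}(X,K)$ contains no properly minimal point. The closed sets in Lemma 1(d) are therefore nowhere dense in $\operatorname{Min}(X,K)$. □

### 2.4 Exceptional sets of measure zero

We use the following theorem of Larman [17]. For a compact convex set in $\mathbb R^k$ with nonempty interior, the union of the relative boundaries of its faces of dimensions $1,\dots,k-1$ has $\mathcal H^{k-1}$-measure zero.

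**Proposition 2.** *For every ordering cone $K\ne\{0\}$ in $\mathbb R^k$ and every $K$-upper set $M$, the set $\operatorname{Min}(M,K)\setminus\operatorname{PMin}(M,K)$ is $\mathcal H^{k-1}$-null.*

**Proof.** Minimal points lie in the relative boundary of $M$, which is null if $\operatorname{int}M=\emptyset$. Otherwise let $y$ be minimal but not properly minimal. Take $\kappa$ from Lemma 1(b), a nonzero $\mu\in N_M(y)$ and an integer $j>\|y\|$. The face of $M\cap j\mathbb B$ exposed by $\mu$ contains $y+t\kappa$ for small $t\ge0$, but for no $t<0$. Thus $y$ lies in the relative boundary of a proper face of positive dimension. Apply Larman's theorem to these countably many sets $M\cap j\mathbb B$. □

The next result concerns the decision space. Its volume argument resembles those showing that endpoints of transport rays are negligible (cf. [7]).

**Proposition 3.** *Let $K\neq\{0\}$ be a semialgebraic ordering cone, let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^k$ be $K$-convex. Then almost every $x\in\Omega$ with $F(x)\in\operatorname{Min}(F(\Omega),K)$ minimizes $\lambda^TF$ on $\Omega$ for some $\lambda\in K^{*o}$.*

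**Proof.** In coordinates given by a basis contained in $K^*$, the components of $F$ are convex. So $F$ is continuous and almost everywhere differentiable, and its Jacobian $F'$ is locally of bounded variation. Hence, up to a null set, $\Omega$ is a countable union of compact sets on each of which $F'$ is Lipschitz [12, Sections 6.3 and 6.6]. The points with nonminimal value form a projection of a $\sigma$-compact set, so those with minimal value form a Borel set.

Consider the semialgebraic set
$$\Sigma=\{W\in\mathbb R^{k\times n}:W(\mathbb R^n)\cap K\ne\{0\}\}.$$
If $F'(x)$ exists and is not in $\Sigma$, separating its range from a compact base of $K$ gives $\lambda\in K^{*o}$ with $\lambda^TF'(x)=0$. Then $x$ minimizes $\lambda^TF$. It remains to show that the measurable set $Y$ of points with minimal value and $F'(x)\in\Sigma$ is null.

By definable choice there is a semialgebraic map $d:\Sigma\to\mathbb R^n$ with $Wd(W)\in K\setminus\{0\}$. By cell decomposition, $\Sigma$ is a finite union of $C^1$ manifolds on each of which $d$ is $C^1$ [11, Chapters 6 and 7]. So $\Sigma$ is a countable union of compact sets on each of which $d$ is Lipschitz.

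If $Y$ is not null, it therefore contains a compact set $Y_0$ of positive volume on which $v=d\circ F'$ is Lipschitz, say with constant $\ell$. For small $t>0$, the map $\Psi_t(x)=x+tv(x)$ satisfies $\|\Psi_t(x)-\Psi_t(x')\|\ge(1-t\ell)\|x-x'\|$ on $Y_0$. Hence
$$\operatorname{vol}\Psi_t(Y_0)\ge(1-t\ell)^n\operatorname{vol}Y_0.$$
Both $Y_0$ and $\Psi_t(Y_0)$ lie in $Y_0+t(\max_{Y_0}\|v\|)\mathbb B$, whose volume tends to $\operatorname{vol}Y_0$ as $t\downarrow0$. So they intersect for small $t$, and there is $x\in Y_0$ with $x'=x+tv(x)\in Y_0$. By $K$-convexity,
$$F(x')-F(x)\in tF'(x)v(x)+K\subseteq K\setminus\{0\}.$$
This contradicts the minimality of $F(x')$. □

## 3 Duality for the multiobjective problem

Let $K\ne\{0\}$ be an ordering cone in $\mathbb R^k$ and let $C\subseteq\mathbb R^m$ be a convex cone containing $0$. Let $X=X_1\cup\dots\cup X_r$, where the *pieces* $X_i\subseteq\mathbb R^n$ are nonempty and convex. Assume that $F:X\to\mathbb R^k$ is $K$-convex and $g:X\to\mathbb R^m$ is $C$-convex on each piece. We consider the problem

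$$(P_v)\qquad \operatorname*{v-min}_{x\in X,\ g(x)\in-C}F(x),$$

which is called *convex* if $r=1$. Put
$$\mathcal A_i=\{x\in X_i:g(x)\in-C\},\quad \mathcal A=\bigcup_i\mathcal A_i,\quad M_i=F(\mathcal A_i)+K,\quad M=\bigcup_iM_i .$$
The set of *efficient values* is $E=\operatorname{Min}(F(\mathcal A),K)=\operatorname{Min}(M,K)$. A point $x\in\mathcal A$ is an *efficient solution* if $F(x)\in E$.

Let $D\supseteq F(X)$ be convex and let $\mathcal S$ be a family of convex $K$-strongly increasing functions $s:D\to\mathbb R$. With
$$\theta_i(\alpha,\beta,u)=-(\beta^TF)^*_{X_i}(u)-(\alpha^Tg)^*_{X_i}(-u),$$
the dual problem is

$$(D_v)\qquad \operatorname*{v-max}_{(z,s,(\alpha_i,\beta_i,u_i)_{i=1}^r)\in\mathcal B}z,$$

where $\mathcal B$ consists of the elements of $D\times\mathcal S\times(C^*\times K^*\times\mathbb R^n)^r$ satisfying
$$s(z)\le-s_D^*(\beta_i)+\theta_i(\alpha_i,\beta_i,u_i),\qquad i=1,\dots,r.$$
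For $r=1$ this is the dual of [5]. The use of several multipliers is familiar from scalar mixed-integer duality (cf. [2]).

A feasible element with value $z$ is *efficient* for $(D_v)$ if no feasible element has its value in $z+(K\setminus\{0\})$. Let $Z$ be the set of values of the efficient elements. We say that *strong duality holds at* $y\in E$ if $y\in Z$.

The Fenchel-Young inequality gives
$$\theta_i(\alpha,\beta,u)\le\inf_{y\in M_i}\beta^Ty\qquad\forall(\alpha,\beta,u)\in C^*\times K^*\times\mathbb R^n. \tag{6}$$
Consider the constraint qualification

$$(CQ)\qquad \forall i\ \ \exists x'\in\operatorname{ri}X_i:\ g(x')\in-\operatorname{ri}C.$$

If $(CQ)$ holds and the infimum in (6) is finite, equality holds in (6) for some $\alpha$ and $u$. This is [5, Theorem 1] for the outer function $y\mapsto\beta^Ty$ on $\mathbb R^k$.

**Definition 3.** The family $\mathcal S$ is *$r$-complete* if, for all $z\in D$ and $\lambda_1,\dots,\lambda_r\in K^{*o}$, there are $s\in\mathcal S$ and $t_1,\dots,t_r>0$ with $t_i\lambda_i\in\partial s(z)$ for all $i$.

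**Definition 4.** The problem $(P_v)$ is *regular* if $(CQ)$ holds and each $M_i$ is closed and has a minimal point.

**Theorem 3.** (weak duality) *If $x\in\mathcal A$ and $z$ is the value of an element of $\mathcal B$, then $z-F(x)\notin K\setminus\{0\}$.*

**Proof.** For $x\in\mathcal A_i$, (6) gives $s(z)\le\beta_i^TF(x)-s_D^*(\beta_i)\le s(F(x))$. The claim follows because $s$ is $K$-strongly increasing. □

In particular, a dual feasible value that lies in $F(\mathcal A)$ belongs to $Z\cap E$.

**Lemma 3.** *Let $(CQ)$ hold, let $\mathcal S$ be $r$-complete and let $z\in D$. If for every $i$ there is $\lambda_i\in K^{*o}$ with $\lambda_i^Tz\le\inf_{y\in M_i}\lambda_i^Ty$, then $z$ is a dual feasible value.*

**Proof.** Choose $s\in\mathcal S$ and $\beta_i=t_i\lambda_i\in\partial s(z)$, and then $\alpha_i,u_i$ giving equality in (6). We obtain $s(z)+s_D^*(\beta_i)=\beta_i^Tz\le\theta_i(\alpha_i,\beta_i,u_i)$. □

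**Theorem 4.** (strong duality) *Let $\mathcal S$ be $r$-complete.*

(a) *If $(P_v)$ is regular and $K$ is of countable type, then $Z$ contains a relatively open dense subset of $E$.*

(b) *If $(P_v)$ is regular, then $\mathcal H^{k-1}(E\setminus Z)=0$.*

(c) *If $r=1$ and $K$ is semialgebraic, the efficient solutions $x$ with $F(x)\notin Z$ form a Lebesgue null set in $\operatorname{aff}X$. No constraint qualification or closedness of $M$ is required.*

**Proof.** Let $(P_v)$ be regular and put $I(y)=\{i:y\in M_i\}$. For $y\in E$, apply Lemma 1(c) to the pieces with $i\notin I(y)$ and then Lemma 3. This gives
$$y\in\operatorname{PMin}(M_i,K)\ \ \forall i\in I(y)\quad\Longrightarrow\quad y\in Z. \tag{7}$$

(a) Let $U\subseteq E$ be nonempty and open. Since the $M_i$ are closed, we may shrink $U$ so that $I(y)$ is a fixed set $I$ on $U$. Take $\bar y\in U$ and put
$$S^i=M_i\cap(\bar y+\delta\mathbb B-K),\qquad S=\bigcup_iS^i.$$
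For small $\delta$ we have $S^i=\emptyset$ if $i\notin I$, because $M_i=M_i+K$ misses $\bar y+\delta\mathbb B$. By Lemma 1(a), we may also assume that $S$ is compact and $E\cap S\subseteq U$.

Let $w\in S$. Minimizing an element of $K^{*o}$ over the compact set $M\cap(w-K)\subseteq S$ gives $y\in E\cap S$ with $w\in y+K$. As $I(y)=I$, we get $w\in M_i$ for all $i\in I$. Thus $S^i=S$ for all $i\in I$.

In the open ball of radius $\delta$ around $\bar y$, the sets $M_i$, $i\in I$, therefore have the same points and the same normals, and their minimal points are those of $E$. Apply Theorem 1 to one of them. By (7), $Z$ contains a nonempty open subset of $U$.

(b) By (7), $E\setminus Z$ lies in $\bigcup_i\big(\operatorname{Min}(M_i,K)\setminus\operatorname{PMin}(M_i,K)\big)$. This set is null by Proposition 2.

(c) We may assume that the convex set $\mathcal A$ has a nonempty interior $\Omega$ in $\operatorname{aff}X$, since otherwise it is null. Then $\mathcal A\setminus\Omega$ is null. By Proposition 3, almost every efficient solution $x\in\Omega$ minimizes $\lambda^TF$ on $\Omega$ for some $\lambda\in K^{*o}$. By convexity it does so on $X$. Put $z=F(x)$ and choose $s\in\mathcal S$ and $t>0$ with $\beta=t\lambda\in\partial s(z)$. Then
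$$s(z)+s_D^*(\beta)=\beta^Tz=\theta_1(0,\beta,0).$$
So $(z,s,0,\beta,0)\in\mathcal B$, and $z\in Z$ by Theorem 3. □

The next statement shows that the assumption on $K$ in Theorem 4(a) is exact.

**Theorem 5.** (characterization of the cones) *If $K$ is not of countable type, there is a regular convex problem with the following property. Its set $E$ is nonempty and compact, and $Z\cap E$ is meagre in $E$ for every convex $D$ with $F(X)\subseteq\operatorname{int}D$ and every family $\mathcal S$.*

*Consequently, for $D=\mathbb R^k$ and an $r$-complete family $\mathcal S$, the following are equivalent:*

(i) *$K$ is of countable type;*

(ii) *for every regular problem with at most $r$ pieces, strong duality holds on an open dense subset of $E$;*

(iii) *for every regular convex problem, strong duality holds on a nonmeagre subset of $E$.*

**Proof.** Take $X$ from Theorem 2, $F(x)=x$, $g\equiv-1$ and $C=\mathbb R_+$. This problem is regular. Let $(z,s,\alpha,\beta,u)\in\mathcal B$ with $z\in E$. By (6),
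$$\beta^Tz\le s(z)+s_D^*(\beta)\le\theta_1(\alpha,\beta,u)\le\inf_{y\in M}\beta^Ty\le\beta^Tz. \tag{8}$$
Hence $\beta\in\partial s(z)\cap N_M(z)$. For $\kappa\in K\setminus\{0\}$ and small $t>0$ we have $z-t\kappa\in D$, so
$$t\beta^T\kappa\ge s(z)-s(z-t\kappa)>0.$$
Thus $\beta\in K^{*o}$ and $Z\cap E\subseteq\operatorname{PMin}(M,K)$, which is meagre in $E$.

This proves the first assertion and the implication from (iii) to (i). Theorem 4(a) shows that (i) implies (ii). Finally, (ii) implies (iii) by Lemma 1(d). □

For linear scalarization of convex problems the following converse is classical (cf. [6, 15]). The usual argument works here too.

**Theorem 6.** (converse duality) *If $(P_v)$ is regular, $\mathcal S$ is $r$-complete and $D+K\subseteq D$, then $Z\subseteq E$.*

**Proof.** Let $z\in Z$. If $z\notin M$, Lemmas 1(c) and 3 show that $z+\kappa$ is a dual feasible value for all small $\kappa\in K$. This contradicts efficiency. Hence $z\in F(\mathcal A)+K$, and Theorem 3 gives $z\in E$. □

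**Remark 1.** For arbitrary $\mathcal S$, the statement of [5, Theorem 4] on $\mathcal S$-properly efficient solutions remains valid for $(D_v)$, provided the constraint qualification of [5] holds on each piece. One applies [5, Theorem 1] to the pieces separately. For $r=1$, the equalities in (8) show that the optimality conditions of [5, Theorem 5] hold at every efficient solution with value in $Z$.

**Remark 2.** Parts (b) and (c) of Theorem 4 are informative when the efficient values, respectively solutions, have positive measure. Part (a) is informative whenever $E\ne\emptyset$.

**Remark 3.** Neither $(CQ)$ nor closedness can be dropped from Theorem 4(a). Let $K=\mathbb R^2_+$, $D=\mathbb R^2$ and $C=\mathbb R_+$.

For $X=\mathbb R^2$, $F(x)=(x_2+x_1,x_2-x_1)^T$ and $g(x)=x_2^2$, the set $E$ is a line. The equalities (8) would make a feasible point a minimizer of $\beta^TF+\alpha g$ on $\mathbb R^2$ with $\beta\in K^{*o}$. But the derivative in $x_2$ at that point is $\beta_1+\beta_2>0$, so $Z\cap E=\emptyset$.

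For $X=\{x:x_1>0\}\cup\{x:x_1=0,\ x_2\ge0\}$, $F(x)=x$ and $g\equiv-1$, one has $E=\{0\}$. No element of $K^{*o}$ is bounded below on $X$, so again $Z\cap E=\emptyset$.

## 4 Special cases: some scalarizations, cones and problems

### 4.1 Linear and norm scalarization

The functions $y\mapsto\lambda^Ty$, $\lambda\in K^{*o}$, form a $1$-complete family.

Let $K=\mathbb R^k_+$ and $D=b+K$. The Euclidean distances $s_a(y)=\|y-a\|$, $a\in b-K$, considered in [5, Section 4.4], also form a $1$-complete family. Indeed, given $z\in D$ and $\lambda\in K^{*o}$, the point $a=z-\tau\lambda$ lies in $b-K$ for large $\tau$, and $\nabla s_a(z)=\lambda/\|\lambda\|$.

### 4.2 Maximum(-linear) scalarization

For any ordering cone, the functions
$$s(y)=\max_{1\le i\le r}\lambda_i^T(y-a),\qquad a\in\mathbb R^k,\quad\lambda_i\in K^{*o},$$
form an $r$-complete family, as one sees by taking $a=z$. So every family can be enlarged to an $r$-complete one.

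For $K=\mathbb R^k_+$, consider the maximum-linear functions (cf. [5, Section 4.2]) with variable $\eta$,
$$s_{a,\eta}(y)=\max_j(y_j-a_j)+\eta\sum_jy_j,\qquad a\in\mathbb R^k,\quad\eta>0.$$
The subdifferential of $s_{a,\eta}$ at $a$ contains every $\beta$ with $\beta_j\ge\eta$ for all $j$ and $\sum_j\beta_j=1+k\eta$. For small $\eta$ it therefore meets any given finitely many rays in $K^{*o}$. Hence this family is $r$-complete for every $r$.

### 4.3 Semialgebraic and other ordering cones

Polyhedral ordering cones are of countable type. So is the nonpolyhedral cone in $\mathbb R^3$ whose dual is generated by $(1,0,0)^T$ and the vectors $(1,1/j,1/j^2)^T$, $j\in\mathbb N$, since its proper faces have dimension at most two.

The extreme points of a compact convex semialgebraic set form a semialgebraic set, which is finite or uncountable. Hence a semialgebraic ordering cone is of countable type exactly when it is polyhedral. This excludes the Lorentz cones in dimension at least three and the cones of positive semidefinite matrices of order at least two. For these cones parts (b) and (c) of Theorem 4 apply, while by Theorem 5 strong duality can fail on a residual set of efficient values.

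### 4.4 Mixed-integer problems

Let $X_0$ be compact and convex and let $C$ be closed. Let $F$ and $g$ be continuous on $X_0$ and $K$-convex, respectively $C$-convex. Require the first $p$ variables to be integers, and take as pieces the finitely many sections of $X_0$ that fix these variables at integer values and contain a feasible point. If $(CQ)$ holds, the problem is regular. For the $r$-complete families of Section 4.2, Theorem 4(b) then applies, and so does Theorem 4(a) if $K$ is of countable type.

With several pieces, nonlinear scalarization is indispensable. For example, let $K=\mathbb R^2_+$ and $F(\mathcal A)=\{(0,3)^T,(2,2)^T,(3,0)^T\}$. The efficient value $(2,2)^T$ minimizes no element of $K^{*o}$. Being isolated, it nevertheless belongs to the dense set of Theorem 4(a).

## 5 Conclusions

We have extended the duality scheme of [5] to problems with finitely many convex pieces and measured the part of the efficient set that it reaches. For regular problems and complete families of scalarization functions on $\mathbb R^k$, the efficient dual values are efficient primal values, and the primal values they miss form an $\mathcal H^{k-1}$-null set. That set is nowhere dense in the efficient set for all such problems exactly when the ordering cone is of countable type. For convex problems, complete families and semialgebraic cones, strong duality holds at almost every efficient solution without regularity. We do not know whether semialgebraicity can be removed from this last statement.
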